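\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\I}{\mathrm I}
\newcommand{\id}{\mathrm{id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\tar}{\mathrm{tar}}
\newcommand{\RTO}{\mathrm{RTO}}
\newcommand{\dett}{{\textstyle\det_2}}
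\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}

\title{Optimization-based sampling with infinitely many observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomize-then-optimize (RTO) turns a nonlinear solver into an independence proposal for Bayesian inverse problems. Bardsley, Cui, Marzouk, and Wang showed that it is well defined on function space if it alters finitely many coordinates of a prior draw through a bi-Lipschitz map and the posterior is equivalent to the prior. We remove both the restriction to finitely many coordinates and the need for equivalence to the prior. The data may be functional and may be free of noise. What is needed instead is a Hilbert--Schmidt condition on the nonlinearity, which is automatic in finite rank and cannot be relaxed to any larger Schatten class. For a linearization fixed in advance, we also bound the data-averaged acceptance rate and total variation error of the sampler. For a class of nonlinear models these bounds are uniform in the parameter dimension, the number of observations, and the noise level simultaneously. The proofs rest on an extension of the Ramer--Kusuoka change of variables formula to shifts with one Sobolev derivative. Two elliptic PDE problems illustrate the results.
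\end{abstract}

\section{Introduction}

In a Bayesian inverse problem the unknown is often a function, and a useful sampler must remain efficient as its discretization is refined. The usual way to ensure this is to define the sampler on function space, using the density of the posterior with respect to a Gaussian prior \cite{CRSW,CLM,Stuart}. That density degenerates as the data become more informative \cite{APSS}. When the observations are exact, or when a whole field is observed accurately enough, it does not exist.

Optimization-based samplers are natural candidates for this regime, because they fit every proposal to the data. Randomize-then-optimize (RTO) \cite{BSHL} does so by solving a randomly perturbed equation. Bardsley, Cui, Marzouk, and Wang \cite{BCMW} formulated RTO on function space. Their main theorem states that the RTO measure is equivalent to the prior if a certain map of $\R^r$ is bi-Lipschitz, where $r<\infty$ is the rank of the linearized forward model. If the posterior is also equivalent to the prior, it follows that the Metropolis--Hastings (MH) acceptance probability is almost surely positive. For functional data they propose truncating to finite rank, again provided that posterior and prior are equivalent. The theorem does not control the acceptance probability as the rank grows or the noise decreases.

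Later work on RTO and its relatives also concerns finitely many observations. Bardsley and Cui \cite{BC} study the second moment of the weights at a fixed discretization and introduce a trust-region modification. Ba et al.\ \cite{BWOR} weight multiple critical points in randomized maximum likelihood. For other samplers, Rudolf and Sprungk \cite{RS} prove that acceptance rates are robust to small noise when the posterior concentrates at a point or along a linear manifold. Au, Graham, and Thiery \cite{AGT} demonstrate robustness numerically for curved manifolds in finite dimensions.

This paper analyzes the unmodified RTO proposal at arbitrary, possibly infinite, rank. Section~\ref{sec:background} recalls the method and writes it in a form that needs no likelihood. Section~\ref{sec:change} supplies the replacement for the Lipschitz change of variables used in \cite{BCMW}. The infinite-dimensional formulas of Ramer \cite{Ramer}, Kusuoka \cite{Kusuoka}, and \"Ust\"unel and Zakai \cite{UZ} assume a continuous derivative along Cameron--Martin directions, or a structural property such as contraction or monotonicity. Theorem~\ref{thm:change} needs only one Sobolev derivative. We are not aware of an earlier proof in this generality. Ours builds on the Lusin-type estimates of Ambrosio, Bru\`e, and Trevisan \cite{ABT}.

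Section~\ref{sec:main} contains the results on RTO. Theorem~\ref{thm:prior} extends the theorem of \cite{BCMW} to $r=\infty$. Our main result, Theorem~\ref{thm:main}, compares the RTO measure directly with the posterior, and applies even when both are singular to the prior. It also gives an identity for their expected Kullback--Leibler divergence. Theorem~\ref{thm:mh} and Corollary~\ref{cor:range} turn this identity into bounds on the acceptance rate and the speed of convergence. Proposition~\ref{prop:sharp} shows that the bi-Lipschitz hypothesis alone is insufficient in infinite rank.

In Section~\ref{sec:ex1} we treat a version of the one-dimensional elliptic problem of \cite{BCMW}, with bounds uniform in the number of exact observations. In Section~\ref{sec:ex2} we treat a semilinear equation in up to three dimensions, with bounds uniform over all bounded linear observation operators and all Gaussian noise models.

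\section{Background}\label{sec:background}

We first fix the statistical model. We then describe RTO, both in the subspace form of \cite{BCMW} and in a form suited to general data.

\subsection{Target distribution}

Let $\cH$ and $\cY$ be separable Hilbert spaces, and let $F:\cH\to\cY$ be a Borel map. The model is
\begin{equation}\label{eq:model}
y=F(u)+\varepsilon,\qquad u\sim\mu_\pr=\mathrm N(0,\Gamma_\pr),\qquad \varepsilon\sim \mathrm N(0,\Gamma_\obs),
\end{equation}
with $u$ and $\varepsilon$ independent. Both covariances are trace class, and $\Gamma_\pr$ is injective. We allow $\Gamma_\obs=0$. White noise is included by taking $\cY$ large enough. The Cameron--Martin space of the prior is denoted by $\cH_\CM$.

The target $\mu^y_\tar$ is the regular conditional law of $u$ given $y$. Expectations over $y$, and the phrase ``almost every $y$,'' refer to the law of the data in \eqref{eq:model}.

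\subsection{The RTO algorithm}\label{sec:rto}

RTO uses a bounded linear operator $A:\cH\to\cY$, typically the derivative of $F$ at a reference point.

\paragraph{Subspace form.}
Suppose that the whitened operator $\Gamma_\obs^{-1/2}A\Gamma_\pr^{1/2}$ has a singular value decomposition with positive singular values $\Lambda=\operatorname{diag}(\lambda_i)_{i\le r}$. Let $\chi_i$ be the images of its right singular vectors under $\Gamma_\pr^{1/2}$. A prior draw splits as $u=\sum_i a_i\chi_i+b$, where the $a_i$ are independent standard normals, independent of $b$. Let $G_b(a)$ be the sequence of coordinates of the whitened residual $\Gamma_\obs^{-1/2}(F(u)-y)$ along the left singular vectors. RTO draws $b$ from its prior law and solves
\begin{equation}\label{eq:subspace}
a+\Lambda G_b(a)=\zeta,\qquad \zeta\sim \mathrm N(0,\I+\Lambda^2),
\end{equation}
with $\zeta$ independent of $b$. The law of the resulting $u$ is $\mu^y_\RTO$. The main theorem of \cite{BCMW} states that $\mu^y_\RTO\sim\mu_\pr$ if $r<\infty$ and, for every $b$, the left side of \eqref{eq:subspace} is an injective Lipschitz function of $a$ with Lipschitz inverse.

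\paragraph{General form.}
Let $(c_i^2,\psi_i)_{i\le m}$, with $c_i>0$ and $m\le\infty$, be the nonzero eigenvalues and orthonormal eigenvectors of $A\Gamma_\pr A^*+\Gamma_\obs$. Set
\[
t_i=c_i^{-1}\langle\psi_i,Au+\varepsilon\rangle,\qquad
k_i=c_i^{-1}\big(\Gamma_\pr A^*\psi_i,\ \Gamma_\obs\psi_i\big).
\]
The $t_i$ are independent standard normals. Gaussian conditioning gives
\begin{equation}\label{eq:split}
(u,\varepsilon)=\xi+\sum_i t_ik_i ,
\end{equation}
where $\xi$ is independent of $t$ and takes values in $\{(u,\varepsilon):Au+\varepsilon=0\}$. Let $\nu$ be the law of $\xi$, and let $\cT$ be the set of sequences $t$ for which the series converges. For $t\in\cT$ we use \eqref{eq:split} to define
\begin{equation}\label{eq:Y}
Y_\xi(t)=F(u)+\varepsilon=\sum_i c_it_i\psi_i+F(u)-Au .
\end{equation}
Note that $(u,\varepsilon)$ determines $(\xi,t)$. One RTO proposal consists of the following steps.
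\begin{enumerate}
\item Draw $\xi\sim\nu$.
\item Solve $Y_\xi(t)=y$ for $t\in\cT$.
\item Return the parameter $u$ given by \eqref{eq:split}. If there is no solution, return a failure symbol, which has weight zero.
\end{enumerate}
For finite-dimensional data with nondegenerate noise, this is the subspace form. Indeed, in whitened singular coordinates it says that $(a,-G_b(a))=(a',e')+(\Lambda s,s)$ for some $s$, where $(a',e')$ is standard normal. Eliminating $s$ gives \eqref{eq:subspace}.

RTO--MH is the independence sampler with this proposal. It moves from $u$ to $u'$ with probability $\min\{1,w(u')/w(u)\}$, where $w=d\mu^y_\tar/d\mu^y_\RTO$. From a state of weight zero it accepts any proposal.

\section{Change of variables for Sobolev shifts}\label{sec:change}

In this section we show that every Sobolev shift of a Gaussian measure obeys a change of variables formula on the set where its Jacobian is nonzero. We first collect standard facts, then prove a truncation lemma, and finally use it to reduce the general case to a monotone one.

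\subsection{Gaussian Sobolev spaces}

Let $\gamma$ be the standard Gaussian measure on $\R^m$, $m\le\infty$, and let $|\cdot|$ be the $\ell^2$ norm. In this section $\E$ denotes integration against $\gamma$. Maps need only be defined on a Borel linear subspace of full measure containing $\ell^2$, such as $\cT$.

A \emph{polynomial field} has finitely many nonzero components, each a polynomial in finitely many coordinates. Let $\W$ be the completion of these fields in the norm
\[
\|N\|_\W^2=\E|N|^2+\E\|\nabla N\|_\HS^2 .
\]
We use the following facts; see \cite[Chapter 1]{Nualart} and \cite[Chapter 5]{Bogachev}.
\begin{itemize}
\item The divergence $\delta N=\langle x,N\rangle-\tr\nabla N$ extends continuously from $\W$ to $L^2(\gamma)$, and $\E\,\delta N=0$.
\item The Poincar\'e inequality $\E|N-\E N|^2\le\E\|\nabla N\|_\HS^2$ holds on $\W$.
\item The operators $\nabla$ and $\delta$ are local: if $N\in\W$ vanishes a.e.\ on a Borel set, then so do $\nabla N$ and $\delta N$.
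\end{itemize}
Let $\W_{\rm loc}$ consist of the $\ell^2$-valued Borel maps that agree with an element of $\W$ on each of countably many Borel sets covering almost all of $\R^m$. By locality, $\nabla N$ and $\delta N$ are defined for $N\in\W_{\rm loc}$.

The determinant $\dett(\I+B)=\det(\I+B)e^{-\tr B}$ extends continuously to Hilbert--Schmidt operators $B$. It is nonzero exactly when $\I+B$ is invertible, and $|\dett(\I+B)|\le\exp(\|B\|_\HS^2/2)$ \cite[Chapter 9]{Simon}. The derivative of $\log\dett(\I+\theta B)$ in $\theta$ is $-\theta\tr[(\I+\theta B)^{-1}B^2]$. Hence, for $0<\alpha\le1$,
\begin{equation}\label{eq:det}
\langle(\I+B)h,h\rangle\ge\alpha|h|^2\ \text{ for all }h
\quad\Longrightarrow\quad
|\log\dett(\I+B)|\le\frac{\|B\|_\HS^2}{2\alpha}.
\end{equation}

For $N\in\W_{\rm loc}$, the Gaussian Jacobian of $T=\id+N$ is
\[
J_N=\dett(\I+\nabla N)\exp\big(-\delta N-\tfrac12|N|^2\big).
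\]
In finite dimensions it equals $\det\nabla T(x)\,\exp(\frac12|x|^2-\frac12|Tx|^2)$. We call $T$ a \emph{regular shift} if $N\in\W_{\rm loc}$ and $J_N\ne0$ a.e.

\subsection{Truncation in the Hilbert--Schmidt norm}

Ambrosio, Bru\`e, and Trevisan \cite{ABT} proved that Gaussian Sobolev maps are Lipschitz along $\ell^2$ outside a small set. We need more: a modification on the small set whose gradient is bounded in Hilbert--Schmidt norm on the whole space. We follow their use of the semigroup maximal function and the Harnack inequality, and extend by smoothing at a variable time.

\begin{lemma}\label{lem:trunc}
There is a universal constant $C$ with the following property. For every $R\in\W$ and $\epsilon>0$ there is $\widetilde R\in\W$ such that
\[
\|\nabla\widetilde R\|_\HS\le\epsilon\ \text{ a.e.},\qquad
\gamma(\widetilde R\ne R)\le C\|R\|_\W^2/\epsilon^2 .
\]
\end{lemma}

\begin{proof}
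\emph{A maximal function.} Let $P_sf(x)=\int f(e^{-s}x+\sqrt{1-e^{-2s}}\,z)\,\gamma(dz)$ be the Ornstein--Uhlenbeck semigroup. Let $R$ first be a polynomial field, viewed on some $\R^d$. Put $V_s=\partial_sP_sR$ and
\[
f_R=\|\nabla R\|_\HS+\sup_{s>0}\sqrt s\,|V_s|,\qquad
R^*=\sup_{s\ge0}\big(P_sf_R^{3/2}\big)^{2/3}.
\]
The function $R^*$ is lower semicontinuous, is subadditive in $R$, and does not depend on the choice of $d$.

Write $R=\sum_kR_k$ for the Hermite expansion, so that $P_sR=\sum_ke^{-ks}R_k$ and $\E\|\nabla R\|_\HS^2=\sum_kk\,\E|R_k|^2$. Since $\partial_s(s|V_s|^2)\le2|V_s|^2+s^2|\partial_sV_s|^2$, we have
\[
\E\sup_s s|V_s|^2\le\sum_k\E|R_k|^2\int_0^\infty(2k^2+s^2k^4)e^{-2ks}\,ds
=\tfrac54\,\E\|\nabla R\|_\HS^2 .
\]
Stein's maximal theorem \cite[Chapter III]{Stein} states that $\|\sup_s|P_sf|\|_p\le C_p\|f\|_p$ for $p>1$, for any symmetric Markov semigroup. Applying it to $f_R^{3/2}$ with $p=4/3$ gives
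\begin{equation}\label{eq:max}
\|R^*\|_{L^2}\le C_0\|R\|_\W
\end{equation}
with $C_0$ universal.

\emph{Extension.} Suppose that the closed set $\{R^*\le\epsilon/11\}\subset\R^d$ is nonempty, and let $\rho(x)$ be the distance from $x$ to it. Define
\[
\widetilde R(x)=(P_{\rho(x)^2}R)(x).
\]
This field equals $R$ where $\rho=0$. It is locally Lipschitz, because $P_sR(x)$ is smooth in $(s,x)\in[0,\infty)\times\R^d$. With $s=\rho(x)^2$, almost everywhere
\[
\nabla\widetilde R=e^{-s}P_s\nabla R+2\sqrt s\,V_s\otimes\nabla\rho .
\]
We have $|\nabla\rho|\le1$ and $V_s=P_{s/2}V_{s/2}$, so
\begin{equation}\label{eq:grad}
\|\nabla\widetilde R(x)\|_\HS\le P_sf_R(x)+2\sqrt2\,P_{s/2}f_R(x).
\end{equation}
Let $x_0$ be a nearest point of $\{R^*\le\epsilon/11\}$ to $x$. Suppose $s>0$ and take $\tau\in\{s,s/2\}$. The vector $h=(x-x_0)/\sqrt{e^{2\tau}-1}$ has $|h|\le1$. Translating the variable $z$ by $h$ and using H\"older's inequality, we obtain
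\[
P_\tau f_R(x)\le\big(P_\tau f_R^{3/2}(x_0)\big)^{2/3}\,
\big\|e^{\langle h,z\rangle-|h|^2/2}\big\|_{L^3}\le e\,R^*(x_0).
\]
The resulting bound is trivial when $s=0$. Since $(1+2\sqrt2)e<11$, \eqref{eq:grad} gives $\|\nabla\widetilde R\|_\HS\le\epsilon$.

\emph{General $R$.} Write $R=\sum_jR^{(j)}$ with polynomial fields satisfying $\sum_j\|R^{(j)}\|_\W\le2\|R\|_\W$. Let $\Omega=\{\sum_j(R^{(j)})^*\le\epsilon/11\}$. By \eqref{eq:max}, $\gamma(\Omega^c)\le(22C_0)^2\|R\|_\W^2/\epsilon^2$. If $\Omega$ is null, take $\widetilde R=0$.

Otherwise, apply the extension step to each partial sum. By subadditivity, the extensions agree with the partial sums on $\Omega$. Their gradients are bounded by $\epsilon$, and they are bounded in $L^2(\Omega)$, so the Poincar\'e inequality shows that they are bounded in $\W$. Let $\widetilde R$ be a weak limit point. It equals $R$ a.e.\ on $\Omega$. It satisfies the gradient bound because that bound defines a closed convex subset of $\W$.
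\end{proof}

\subsection{The change of variables formula}

The next lemma is a variant of known results on contractive and monotone shifts \cite{Kusuoka,UZ}. We include a proof of the form that we need.

\begin{lemma}\label{lem:mono}
Let $N\in\W$ satisfy $\|\nabla N\|_\HS\le M$ a.e. Let $L$ be an invertible matrix that differs from $\I$ in finitely many entries. Suppose that, for some $\alpha>0$ and almost everywhere,
\[
\langle L(\I+\nabla N)h,h\rangle\ge\alpha|h|^2\qquad\text{for all }h\in\ell^2 .
\]
Then $T=\id+N$ is injective on a Borel set of full measure, and $T_\sharp(|J_N|\gamma)=\gamma$.
\end{lemma}

\begin{proof}
Let $\Pi_j$ be the projection onto the first $j$ coordinates, with $j$ so large that $L$ acts only on these. Set $N_j=\Pi_j\E[N\mid x_1,\dots,x_j]$. Then $\nabla N_j=\Pi_j\E[\nabla N\mid x_1,\dots,x_j]\Pi_j$. Hence $N_j\to N$ in $\W$, and $N_j$ satisfies both hypotheses on $\R^j$.

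Take the Lipschitz version of $N_j$ and put $T_j=\id+N_j$. The map $LT_j$ is strongly monotone on $\R^j$. Thus $T_j$ is a bijection of $\R^j$ whose inverse has Lipschitz constant at most $\beta=\|L\|/\alpha$. The finite-dimensional change of variables formula gives
\begin{equation}\label{eq:finite}
(T_j)_\sharp(|J_{N_j}|\gamma)=\gamma .
\end{equation}
Along a subsequence, $N_j\to N$ and $J_{N_j}\to J_N$ on a Borel set of full measure. If $x,x'$ belong to this set and $Tx=Tx'$, then $x-x'\in\ell^2$ and $|\Pi_j(x-x')|\le\beta|T_jx-T_jx'|\to0$. So $T$ is injective there.

To pass to the limit in \eqref{eq:finite}, tested against bounded continuous functions, it suffices to show that the $|J_{N_j}|$ are uniformly integrable. Write $T_j^{-1}=\id+N_j'$. Then
\[
|N_j'(x)|=|T_j^{-1}x-T_j^{-1}T_jx|\le\beta|N_j(x)|.
\]
The matrices $B'=\nabla N_j'$ and $B=\nabla N_j\circ T_j^{-1}$ satisfy $(\I+B)(\I+B')=\I$. It follows that $\|B'\|_\HS\le\beta M$ and $\dett(\I+B)\,\dett(\I+B')=e^{\tr BB'}$. Therefore $-\log|\dett(\I+B')|\le(\beta+\frac12)M^2$. Using \eqref{eq:finite}, the relation $J_{N_j}\circ T_j^{-1}=1/J_{N_j'}$, and $\E\,\delta N_j'=0$, we find
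\[
\E\big[|J_{N_j}|\log|J_{N_j}|\big]=-\E\log|J_{N_j'}|
\le\tfrac12\beta^2\,\E|N|^2+(\beta+\tfrac12)M^2 .
\]
This bound does not depend on $j$, which proves uniform integrability.
\end{proof}

\begin{theorem}\label{thm:change}
Let $N\in\W_{\rm loc}$ and $T=\id+N$. Up to a null set, $\{J_N\neq0\}$ is a countable disjoint union of Borel sets $E_i$ on which $T$ is injective and
\begin{equation}\label{eq:change}
T_\sharp\big(1_{E_i}|J_N|\gamma\big)=1_{T(E_i)}\gamma .
\end{equation}
In particular, every regular shift satisfies $T_\sharp\gamma\ll\gamma$. If a regular shift is injective, then $\E|J_N|\le1$ and
\[
\frac{dT_\sharp\gamma}{d\gamma}(Tx)=\frac1{|J_N(x)|}\qquad\text{for a.e.\ }x .
\]
\end{theorem}

\begin{proof}
By locality we may assume that $N\in\W$. Choose polynomial fields $N_k$ with $\|N-N_k\|_\W\le4^{-k}$. Lemma~\ref{lem:trunc} gives $R_k\in\W$ with $\|\nabla R_k\|_\HS\le2^{-k}$ and $\gamma(N\ne N_k+R_k)\le C4^{-k}$. For almost every $x$, we then have $N(x)=N_k(x)+R_k(x)$ for all large $k$, and $\nabla N_k(x)\to\nabla N(x)$. If also $J_N(x)\ne0$, then for all large $k$ the point $x$ lies in
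\[
O_k=\big\{\I+\nabla N_k\text{ is invertible and }\|(\I+\nabla N_k)^{-1}\|<2^{k-2}\big\}.
\]

The set $O_k$ is a cylinder over an open subset of some $\R^d$. At a point $b$ of this subset, the remainder of the first-order Taylor expansion of $N_k$ vanishes to second order. Multiplying it by a cutoff on a sufficiently small ball gives a smooth field $S_{k,b}$ that equals the remainder near $b$ and has $\|\nabla S_{k,b}\|_\HS\le2^{-k}$ everywhere. Define
\[
N_{k,b}(x)=N_k(b)+\nabla N_k(b)(x-b)+S_{k,b}(x)+R_k(x).
\]
With $L=(\I+\nabla N_k(b))^{-1}$ we have $\|L(\I+\nabla N_{k,b})-\I\|\le2^{k-2}\cdot2^{1-k}=\frac12$. So Lemma~\ref{lem:mono} applies to $N_{k,b}$. Moreover, $N_{k,b}=N_k+R_k$ on the cylinder over a neighborhood of $b$, and countably many of these cylinders cover $O_k$.

We can therefore split almost all of $\{J_N\ne0\}$ into countably many Borel sets $E_i$, on each of which $N$ agrees with a field $\widehat N$ satisfying Lemma~\ref{lem:mono}. After removing a null set, $E_i$ lies in the full-measure set on which $\widehat T=\id+\widehat N$ is injective. The image $T(E_i)=\widehat T(E_i)$ is Borel by the Lusin--Souslin theorem, and $1_{T(E_i)}\circ\widehat T=1_{E_i}$ a.e. By locality, $J_N=J_{\widehat N}$ a.e.\ on $E_i$. Multiplying $\widehat T_\sharp(|J_{\widehat N}|\gamma)=\gamma$ by $1_{T(E_i)}$ now gives \eqref{eq:change}.

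For a regular shift, \eqref{eq:change} shows that the preimage of a null set is null. If $T$ is also injective, the sets $T(E_i)$ are disjoint. Summing \eqref{eq:change} gives $T_\sharp(|J_N|\gamma)=1_{\bigcup_iT(E_i)}\gamma$, and the last two claims follow.
\end{proof}

\section{RTO with functional data}\label{sec:main}

We first extend the comparison between the RTO measure and the prior. We then dispense with the prior as a reference measure, derive quantitative bounds for RTO--MH, and examine the sharpness of the hypothesis.

\subsection{Equivalence to the prior without truncation}

A map $f$ is \emph{Lipschitz along $\ell^2$} if $|f(x+h)-f(x)|\le c|h|$ for some $c$, all $x$, and all $h\in\ell^2$. A scalar Borel function with this property belongs to the Gaussian Sobolev space $W^{1,2}(\gamma)$. Its gradient has norm at most $c$ and gives its directional derivatives almost everywhere \cite{ES}, \cite[Section 5.11]{Bogachev}. In the next theorem, $a$ ranges over the sequences for which $\sum_ia_i\chi_i$ converges.

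\begin{theorem}\label{thm:prior}
Fix $y$ and $A$. Let $r\le\infty$ and $\sum_i\lambda_i^2<\infty$. Suppose that, for almost every $b$, the map $G_b$ is Lipschitz along $\ell^2$, the map $\Lambda G_b$ takes values in $\ell^2$, and $a\mapsto a+\Lambda G_b(a)$ is a bijection whose inverse is Lipschitz along $\ell^2$. Then the measure $\mu^y_\RTO$ defined by \eqref{eq:subspace} is equivalent to $\mu_\pr$.
\end{theorem}

\begin{proof}
Fix $b$, and put $N=\Lambda G_b$ and $T=\id+N$. The $i$th component of $N$ has Lipschitz constant at most $c\lambda_i$, and $|N|$ is Lipschitz along $\ell^2$. Hence $N\in\W$. The same argument applies to $T^{-1}-\id=-\Lambda G_b\circ T^{-1}$.

For each $h\in\ell^2$, the difference quotients of $N$ in the direction $h$ converge a.e.\ to $\nabla N\,h$. The convergence is in $\ell^2$, by domination with $(c\lambda_i|h|)_i$. Taking $h$ in a countable dense set and using the Lipschitz bound for $T^{-1}$, we see that $\I+\nabla N$ is bounded below a.e. It is then invertible by the Fredholm alternative. So $T$ is a regular shift, and likewise $T^{-1}$ is one.

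Theorem~\ref{thm:change} gives $T_\sharp\gamma\ll\gamma$ and $(T^{-1})_\sharp\gamma\ll\gamma$. Together these imply $(T^{-1})_\sharp\gamma\sim\gamma$. By Kakutani's theorem, $\mathrm N(0,\I+\Lambda^2)\sim\gamma$. Thus, given $b$, the law of $a=T^{-1}\zeta$ is equivalent to its prior law. Integrating over $b$ completes the proof.
\end{proof}

\begin{remark}
For $r<\infty$ the hypotheses reduce to those of \cite{BCMW}, since a bi-Lipschitz map of $\R^r$ into itself is onto. As in that paper, the linearization may depend on $y$.
\end{remark}

\subsection{Well-definedness without equivalence to the prior}

From now on we use the general form of RTO, with $A$ chosen independently of the data.

\begin{assume}\label{ass:main}
There are a Borel set $\cY_0\subset\cY$ and an injective Borel map $g:\cY_0\to\R^m$ such that, for $\nu$-almost every $\xi$, the map $Y_\xi$ takes values in $\cY_0$ and
\[
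T_\xi=g\circ Y_\xi=\id+N_\xi
\]
is an injective regular shift on $\cT$.
\end{assume}

The map $g$ only relabels the data and has no effect on the sampler. The simplest choice is $g(y)_i=\langle\psi_i,y\rangle/c_i$. By \eqref{eq:Y}, $N_\xi$ is then the linearization error $F(u)-Au$, whitened by the covariance $A\Gamma_\pr A^*+\Gamma_\obs$. This whitening can remain meaningful when the noise vanishes. For $m<\infty$, the assumption holds whenever $Y_\xi$ is a locally bi-Lipschitz injection into $\cY=\R^m$.

The proof below starts from one observation. The true parameter itself solves the RTO equation, for the value of $\xi$ that generated the data. So RTO would be exact if it drew $\xi$ from its conditional law given $y$ instead of from $\nu$. A similar principle underlies conditional Monte Carlo \cite{LT}. The expression \eqref{eq:D} for an entropy is familiar from Gaussian optimal transport \cite{FU}.

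\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold. Put $J=|J_{N_\xi}(t)|$ and $\cD=\E[-\log J]\in[0,\infty]$, where $(\xi,t)\sim\nu\otimes\gamma$.
\begin{enumerate}
\item[(a)] For almost every $y$, we have $\mu^y_\tar\ll\mu^y_\RTO$. Up to a factor depending only on $y$, the density equals $1/J$ at $\mu_\tar^y$-almost every point.
\item[(b)] If $\gamma\ll(T_\xi)_\sharp\gamma$ for almost every $\xi$, then $\mu^y_\tar\sim\mu^y_\RTO$ for almost every $y$. This holds if each $T_\xi$ is a bijection of $\cT$ whose inverse is a regular shift, or if each $N_\xi$ satisfies the hypotheses of Lemma~\ref{lem:mono}.
\item[(c)] We have
\begin{equation}\label{eq:identity}
\E\,\KL\big(\mu^y_\tar\,\|\,\mu^y_\RTO\big)+\KL\big(\Law g(y)\,\|\,\gamma\big)=\cD .
\end{equation}
If $N_\xi\in\W$ for almost every $\xi$, then, integrating first in $t$,
\begin{equation}\label{eq:D}
\cD=\E\Big[\tfrac12|N_\xi(t)|^2-\log\big|\dett(\I+\nabla N_\xi(t))\big|\Big].
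\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Under the model, $\eta=g(y)$ equals $T_\xi(t)$. Its conditional law given $\xi$ is therefore $(T_\xi)_\sharp\gamma$. By Theorem~\ref{thm:change}, the pair $(\xi,\eta)$ has a density $q$ with respect to $\nu\otimes\gamma$, and
\begin{equation}\label{eq:q}
q(\xi,T_\xi(t))=1/J\qquad\text{almost surely}.
\end{equation}
This also provides a jointly measurable version of $J$. It identifies $\cD$ as the divergence of $\Law(\xi,\eta)$ from $\nu\otimes\gamma$.

Let $\bar q(\eta)=\int q(\xi,\eta)\,\nu(d\xi)$. Since $g$ is injective, conditioning on $y$ is the same as conditioning on $\eta$. The conditional law of $\xi$ is thus $w_y\nu$, where
\begin{equation}\label{eq:w}
w_y(\xi)=q(\xi,g(y))/\bar q(g(y)).
\end{equation}

Discard a Borel null set of $\xi$ outside which the assumption holds. Let $U_y(\xi)$ be the output of RTO. The map $(\xi,t)\mapsto(\xi,Y_\xi(t))$ is Borel and injective, so $U_y(\xi)$ is jointly Borel by the Lusin--Souslin theorem. Injectivity also shows that the true parameter satisfies $u=U_y(\xi)$. Consequently, for almost every $y$,
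\begin{equation}\label{eq:push}
\mu^y_\tar=(U_y)_\sharp(w_y\nu),\qquad \mu^y_\RTO=(U_y)_\sharp\nu ,
\end{equation}
and $w_y=0$ a.e.\ on the set where RTO fails. Off that set $U_y$ is injective, since $(u,y-F(u))$ determines $\xi$. So $d\mu^y_\tar/d\mu^y_\RTO$ equals $w_y(\xi)$ at $U_y(\xi)$. With \eqref{eq:q}, this proves (a).

Under the hypothesis of (b), $q>0$ a.e. Hence, for almost every $y$, we have $w_y>0$ $\nu$-a.e., and the measures in \eqref{eq:push} are equivalent. If $T_\xi^{-1}$ is a regular shift, then $(T_\xi^{-1})_\sharp\gamma\ll\gamma$, and pushing forward by $T_\xi$ gives $\gamma\ll(T_\xi)_\sharp\gamma$. The conclusion of Lemma~\ref{lem:mono} gives the same relation directly.

The chain rule for relative entropy, conditioning on $\eta$, gives
\[
\cD=\KL(\bar q\gamma\,\|\,\gamma)+\E\,\KL(w_y\nu\,\|\,\nu),
\]
which is \eqref{eq:identity}. Finally, \eqref{eq:D} follows from $\int\delta N_\xi\,d\gamma=0$.
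\end{proof}

\begin{remark}
For $m<\infty$, the weight $1/J$ is proportional to $e^{-|t|^2/2}/|\det\nabla T_\xi(t)|$, which is the usual RTO weight. For $m=\infty$, the norm $|t|$ is infinite and the determinant need not exist. The quantity $J$ combines the two so that their divergences cancel.
\end{remark}

\subsection{Acceptance rate and convergence}

We can now replace positivity of the acceptance probability by explicit bounds. Let $\mathrm{acc}(y)$ be the acceptance rate of RTO--MH at stationarity. Let $u^{(k)}$ be the state after $k$ proposals, where $u^{(1)}$ is the first proposal. The proof uses the standard coupling of independence samplers by common random numbers \cite{DJKW,Liu}. Related entropy bounds for acceptance rates appear in \cite{NESV}.

\begin{theorem}\label{thm:mh}
Under Assumption~\ref{ass:main},
\[
\E\,\mathrm{acc}(y)\ge\max\big\{1-\sqrt{2\cD},\ \tfrac14e^{-2\cD}\big\}.
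\]
Moreover, for $k\ge2$,
\[
\E\big\|\Law(u^{(k)}\mid y)-\mu^y_\tar\big\|_\TV
\le2\,\PP(J<k^{-1/3})+3k^{-1/3}
\le\frac{6(\cD+1)}{\log k}+3k^{-1/3}.
\]
\end{theorem}

\begin{proof}
Fix $y$. By \eqref{eq:push} we may work with $\xi$, using the proposal $\nu$ and the target $\pi=w\nu$, where $w=w_y$. Put $D_y=\KL(\pi\|\nu)$. Then
\[
\mathrm{acc}(y)=\iint\min\{w(\xi),w(\xi')\}\,\nu(d\xi)\,\nu(d\xi')
\ge\Big(\int\min\{w,1\}\,d\nu\Big)^2 .
\]
By the Pinsker and Bretagnolle--Huber inequalities \cite[Lemmas 2.5 and 2.6]{Tsybakov}, the last integral is at least $1-\sqrt{D_y/2}$ and at least $\frac12e^{-D_y}$. Since $\E D_y\le\cD$, Jensen's inequality gives the first claim.

Next, regard our chain as starting from a state of weight zero. Run a second chain from $\xi_0\sim\pi$, with the same proposals and uniform variables. Until the second chain first accepts, every proposal has weight less than $w(\xi_0)$, and so does the state of our chain. The two chains therefore meet at that first acceptance.

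Let $\tau=\pi(w>\lambda)$. If $w(\xi_0)\le\lambda$, the probability of acceptance from $\xi_0$ is
\[
\int\min\{1/w(\xi),1/w(\xi_0)\}\,\pi(d\xi)\ge(1-\tau)/\lambda .
\]
So the total variation distance is at most $\tau+e^{-k(1-\tau)/\lambda}$. It is then also at most $2\tau+e^{-k/(2\lambda)}$, because this bound is trivial when $\tau>\frac12$.

Take $\lambda=k^{2/3}$ and average over $y$. By \eqref{eq:q} and \eqref{eq:w},
\[
\E\tau\le\PP(J<k^{-1/3})+\PP(\bar q(\eta)<k^{-1/3})\le\PP(J<k^{-1/3})+k^{-1/3},
\]
where we used that $\bar q$ is the density of $\eta$. Also $\exp(-k^{1/3}/2)\le k^{-1/3}$. This proves the first inequality for the distance. Finally, $\E J\le1$ implies $\E(-\log J)_+\le\cD+1$, and Markov's inequality proves the second.
\end{proof}

The following condition on $F$ verifies the assumption for all noise models at once. It is a Hilbert--Schmidt version of the range invariance condition from regularization theory \cite{KNS}.

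\begin{corollary}\label{cor:range}
Suppose that $F(u)=A(u+K(u))$ for a Borel map $K:\cH\to\cH_\CM$. Suppose that, in whitened coordinates, $K\in\W$ and $\|\nabla K\|_\HS\le M$ for some $M>0$. Suppose also that, for some $\alpha\in(0,1]$,
\begin{equation}\label{eq:monoK}
\langle h+K(u+h)-K(u),h\rangle_\CM\ge\alpha\|h\|_\CM^2
\qquad\text{for all }u\in\cH,\ h\in\cH_\CM .
\end{equation}
Then Assumption~\ref{ass:main} holds with $\cD\le M^2/\alpha$, and $\mu^y_\RTO\sim\mu^y_\tar$ for almost every $y$. Furthermore,
\[
\E\big\|\Law(u^{(k)}\mid y)-\mu^y_\tar\big\|_\TV\le Ck^{-c},
\]
where $C,c>0$ depend only on $M$ and $\alpha$. In particular, they do not depend on $\dim\cH$, $\dim\cY$, $A$, or $\Gamma_\obs$.
\end{corollary}

\begin{proof}
Let $X:\ell^2\to\cH_\CM$ send the $i$th unit vector to $\Gamma_\pr A^*\psi_i/c_i$. It is a contraction, since $A\Gamma_\pr A^*\le A\Gamma_\pr A^*+\Gamma_\obs$. Adding $s\in\ell^2$ to $t$ adds $Xs$ to $u$.

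Let $\cY_0$ be the closed span of the $\psi_i$. It contains $A\cH_\CM$, and so it contains all values of $Y_\xi$. Define $g(y)=(\langle\psi_i,y\rangle/c_i)_i-X^*\E K$. Then \eqref{eq:Y} gives
\[
N_\xi(t)=X^*\big(K(u)-\E K\big).
\]
Approximating $K$ by polynomial fields and using Fubini's theorem, we see that $N_\xi\in\W$ for almost every $\xi$, with $\nabla N_\xi=X^*\nabla K(u)X$. Thus $\|\nabla N_\xi\|_\HS\le M$. By \eqref{eq:monoK},
\[
\langle T_\xi(t+s)-T_\xi(t),s\rangle\ge|s|^2-(1-\alpha)\|Xs\|_\CM^2\ge\alpha|s|^2 .
\]
Two points with the same image differ by an element of $\ell^2$, so $T_\xi$ is injective. Passing to directional derivatives shows that Lemma~\ref{lem:mono} applies with $L=\I$. This gives the assumption and, by Theorem~\ref{thm:main}(b), the equivalence. The Poincar\'e inequality for $K$, together with \eqref{eq:det} and \eqref{eq:D}, gives $\cD\le M^2/2+M^2/(2\alpha)\le M^2/\alpha$.

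For the rate, write $N=N_\xi$ and $\theta=1/(2M)$. Lemma~\ref{lem:mono} and \eqref{eq:det}, applied to $-\theta N$, give
\[
\E\exp\big(\theta\,\delta N-\tfrac12\theta^2|N|^2\big)\le e^{1/4}.
\]
Gaussian concentration for $\|K-\E K\|_\CM$ gives $\PP(|N|>M+x)\le e^{-x^2/(2M^2)}$. Finally,
\[
-\log J\le\big(\delta N-\tfrac12\theta|N|^2\big)+\tfrac12(1+\theta)|N|^2+M^2/(2\alpha).
\]
So $-\log J$ has an exponential upper tail, with constants depending only on $M$ and $\alpha$. Theorem~\ref{thm:mh} completes the proof.
\end{proof}

\subsection{Sharpness of the Hilbert--Schmidt condition}

Let $u=(\xi,t)$ be a pair of independent standard Gaussian sequences. Take $\cH$ and $\cY$ to be sequence spaces with weights $2^{-i}$. Let $\Gamma_\obs=0$, $A(\xi,t)=t$, and
\[
F(\xi,t)_i=t_i+s_i2^{-i}\sin(2^it_i+\xi_i),\qquad|s_i|\le\tfrac12 .
\]
Here $A$ is the G\^ateaux derivative of $F$ at $t=0$, $\xi_i=\pi/2$. With $g$ the identity, $N_\xi$ is bounded in $\ell^2$. The map $T_\xi$ is a bijection, and both it and its inverse are $2$-Lipschitz along $\ell^2$. The derivative $\nabla N_\xi$ is diagonal, with entries bounded by $|s_i|$.

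\begin{proposition}\label{prop:sharp}
In this model, for almost every $y$, the measures $\mu^y_\RTO$ and $\mu^y_\tar$ are equivalent if $\sum_is_i^2<\infty$ and mutually singular otherwise. In particular, they can be singular when $\nabla N_\xi$ is bounded in every Schatten class of order $p>2$.
\end{proposition}

\begin{proof}
If $\sum_is_i^2<\infty$, apply Lemma~\ref{lem:mono} and Theorem~\ref{thm:main}(b). Otherwise, compare the laws of $(\xi_i,y_i)$ and $(\xi_i',y_i)$, where $\xi'$ is an independent copy of $\xi$.

Put $\vartheta=2^it_i+\xi_i$, so that $2^iy_i+\xi_i=\vartheta+s_i\sin\vartheta$. Given $\xi_i$, the law of $\vartheta$ modulo $2\pi$ is uniform up to a total variation error $O(e^{-4^i/2})$. For uniform $\vartheta$, the mean of $\sin(\vartheta+s\sin\vartheta)$ is zero. The mean of $\cos(\vartheta+s\sin\vartheta)$ is $-j(s)$, where $j(s)=s/2-s^3/16+\cdots$ is the Bessel function of order one. Since $\E\cos(\xi_i'-\xi_i)=e^{-1}$, we obtain
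\[
\E\cos(2^iy_i+\xi_i')-\E\cos(2^iy_i+\xi_i)=(1-e^{-1})\,j(s_i)+O(e^{-4^i/2}).
\]
As $|j(s)|\ge|s|/3$ for $|s|\le\frac12$, the total variation distances between the two laws are not square summable. Hence neither are the Hellinger distances. By Kakutani's theorem, $\Law(\xi,y)$ and $\nu\otimes\Law(y)$ are mutually singular. So for almost every $y$ the posterior law of $\xi$ is singular to $\nu$, which is its law under RTO. For the last claim, take $s_i=1/(2\sqrt i)$.
\end{proof}

\section{Example 1: 1D elliptic PDE}\label{sec:ex1}

Our first example shows the use of a nonlinear map $g$. It is the elliptic problem of \cite{BCMW}, simplified to have coefficient $e^u$ and no source term, with an arbitrary number of exact observations.

\subsection{Problem setup}

Let $(e^up')'=0$ on $(0,1)$, with $e^{u(0)}p'(0)=-1$ and $p(1)=1$. Then $p(x)=1+\int_x^1e^{-u}$. The prior is $u(x)=W(x)-W(1)/2$, where $W$ is a Brownian motion. Its Cameron--Martin space is $\{h\in H^1:h(0)+h(1)=0\}$, with norm $\|h'\|_{L^2}$.

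We observe $p(i/m)$ for $0\le i<m$, where $m\ge3$. Equivalently, we observe
\[
F_i(u)=m\int_{I_i}e^{-u},\qquad I_i=\big[\tfrac{i-1}m,\tfrac im\big],\qquad 1\le i\le m .
\]
We take $\cH=L^2(0,1)$; only the values of $F$ on continuous functions matter. We linearize at $u=0$, so that $Au=-\bar u$, where $\bar u$ is the vector of cell averages.

\subsection{Influence of the number of observations}

In each cell, $F_i$ differs from its linearization by an amount of order one. However, $-\log F_i$ is close to linear.

\begin{proposition}
Assumption~\ref{ass:main} holds with $\cD$ bounded independently of $m$. Hence both bounds of Theorem~\ref{thm:mh} are uniform in $m$.
\end{proposition}

\begin{proof}
RTO moves $u$ within the span of the functions $\Gamma_\pr1_{I_i}$. This span consists of the $C^1$ piecewise quadratics with $h(0)+h(1)=h'(0)+h'(1)=0$. In the local coordinate $s\in[0,1]$ on $I_i$, they can be written as
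\[
h_a=\tfrac12(1-s)^2a_{i-1}+\big(\tfrac12+s-s^2\big)a_i+\tfrac12s^2a_{i+1},
\qquad a_0=-a_m,\quad a_{m+1}=-a_1 .
\]
The cell averages of $h_a$ are $B_0a$. The matrix $B_0$ is symmetric, with diagonal $2/3$ and two entries $\pm1/6$ in each row, so its spectrum lies in $[1/3,1]$. On $I_i$ we have $h_a'=m[(1-s)(a_i-a_{i-1})+s(a_{i+1}-a_i)]$. Therefore
\[
\|h_a\|_\CM^2\le4m|a|^2\le36m|B_0a|^2 .
\]
It follows that $t=V\bar u$ for an invertible matrix $V$ with $\|V\|\le6\sqrt m$.

Take $\cY_0=(0,\infty)^m$ and $g(y)=V(-\log y_i)_i$. Then $N_\xi=V(-\log F_i(u)-\bar u_i)_i$. Let $o_i$ be the oscillation of $u$ on $I_i$. Under the prior, $\sqrt m\,o_i$ is distributed as the range of $W$ on $[0,1]$. Hoeffding's lemma gives $|\log F_i(u)+\bar u_i|\le o_i^2/8$, so
\[
\E|N_\xi|^2\le m\sum_i\E\,o_i^4\le C .
\]

Let $B_u$ be the Jacobian of $(-\log F_i)_i$ with respect to $a$. Then $(B_ua)_i=\int_0^1h_a\rho_i\,ds$, where $\rho_i\propto e^{-u}$ is a probability density on the cell and $e^{-o_i}\le\rho_i\le e^{o_i}$. In row $i$, the diagonal entry exceeds the sum of the absolute values of the other entries by
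\[
\int_0^12s(1-s)\rho_i\,ds\ge e^{-o_i}/3 .
\]
Averages of such matrices along segments are strictly diagonally dominant, so $T_\xi$ is injective. It is also Lipschitz with invertible derivative, and the assumption holds with $N_\xi\in\W$.

It remains to bound the determinant in \eqref{eq:D}. The matrix $\nabla N_\xi$ is similar to $\Delta B_0^{-1}$, where $\Delta=B_u-B_0$. Row $i$ of $\Delta$ has absolute sum at most $\min\{2,e^{o_i}-1\}$, and each column has at most three nonzero entries. If $\max_io_i\le1/20$, then $\|\Delta B_0^{-1}\|\le\frac12$, and \eqref{eq:det} gives
\[
|\log\dett(\I+\nabla N_\xi)|\le9\|\Delta\|_\HS^2\le36\sum_io_i^2 .
\]
The expectation of the right side does not depend on $m$.

The remaining event has probability at most $Cme^{-cm}$. The absolute determinant of a diagonally dominant matrix is at least the product of its row excesses. Thus, on this event,
\[
-\log|\dett(\I+\nabla N_\xi)|=\tr(\Delta B_0^{-1})+\log\det B_0-\log|\det B_u|\le Cm+\sum_io_i .
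\]
By the Cauchy--Schwarz inequality, its contribution to $\cD$ is bounded in $m$.
\end{proof}

\section{Example 2: semilinear elliptic PDE}\label{sec:ex2}

Our second example has functional data and a nonlinearity of arbitrary size. Let $\Omega\subset\R^d$, $d\le3$, be a smooth bounded domain. Consider
\[
-\triangle p+f(p)=u\ \text{ in }\Omega,\qquad p=0\ \text{ on }\partial\Omega,
\]
where $f:\R\to\R$ is nondecreasing and $L$-Lipschitz, with $L>0$. It need not be differentiable. The prior on $u$ is white noise. Gaussian changes of variables have been used to study this equation in \cite{DN}.

Let $\omega_j$ be the Dirichlet eigenvalues of $-\triangle$. By Weyl's law, $\sum_j\omega_j^{-2}<\infty$. We may therefore take $\cH$ to have norm $\|\triangle^{-1}u\|_{L^2}$, and then $\cH_\CM=L^2(\Omega)$.

Let $F(u)=\mathcal Op$, where $\mathcal O:L^2(\Omega)\to\cY$ is any bounded linear operator. Fix $\kappa\ge L/2$, and put $R=(-\triangle+\kappa)^{-1}$ and $A=\mathcal OR$. For instance, if $f=L\tanh$ and $\kappa=L$, then $A$ is the linearization at the prior mean.

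\begin{proposition}
Corollary~\ref{cor:range} applies with
\[
\alpha=\tfrac12,\qquad
M=\frac{\kappa(\omega_1+\kappa)}{\omega_1}\Big(\sum_j(\omega_j+\kappa)^{-2}\Big)^{1/2},
\]
for every $\mathcal O$ and every $\Gamma_\obs$. The same constants apply to every spectral Galerkin discretization.
\end{proposition}

\begin{proof}
The function $\varphi(x)=\kappa x-f(x)$ is $\kappa$-Lipschitz. The PDE is equivalent to $p=R(u+K)$, where $K=\varphi(R(u+K))$. The right side of the last equation is a contraction in $K\in L^2$, with constant $\varrho=\kappa/(\omega_1+\kappa)<1$. This defines $K(u)$, and $F(u)=A(u+K(u))$.

For $h\in L^2$, put $v=h+K(u+h)-K(u)$. Then $\|v-h\|\le\varrho\|v\|\le\|v\|$. Squaring gives $\langle v,h\rangle\ge\frac12\|h\|^2$, which is \eqref{eq:monoK}.

Let $\Pi_n$ be the projection onto the first $n$ eigenfunctions. Let $\varphi_n$ be smooth $\kappa$-Lipschitz functions converging uniformly to $\varphi$. Define $K_n$ by $K_n=\Pi_n\varphi_n(R(\Pi_nu+K_n))$. The implicit function theorem shows that $K_n$ is a $C^1$ function of $\Pi_nu$, with
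\[
\nabla K_n=\Pi_n\varphi_n'\,R\,(\Pi_n+\nabla K_n),
\]
where $\varphi_n'$ acts by multiplication. Hence $\|\Pi_n+\nabla K_n\|\le1/(1-\varrho)$, and
\[
\|\nabla K_n\|_\HS\le\kappa\|R\|_\HS/(1-\varrho)=M .
\]
The contractions defining $K_n$ have a common constant and converge pointwise, so $K_n(u)\to K(u)$. Also $\|K_n(u)\|\le C(1+\|u\|_\cH)$. Thus $K_n\to K$ in mean square, and weak compactness gives $K\in\W$ with $\|\nabla K\|_\HS\le M$. For a Galerkin discretization, repeat the argument with a fixed projection.
\end{proof}

For instance, let $\mathcal O$ be the restriction to a nonempty open subset of $\Omega$. The bounds are then uniform over white noise of every amplitude, including zero. At zero noise the posterior is carried by $F^{-1}(y)$. This set is null for the prior, because the law of $g(y)$ is absolutely continuous with respect to $\gamma$ and so has no atoms. No independence proposal that is absolutely continuous with respect to the prior can be used, yet the RTO proposal is equivalent to the posterior.

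\section{Discussion}

RTO does not need finite rank, and it does not need the posterior to have a density with respect to the prior. Its average Kullback--Leibler error is the mutual information between the reference variable $\xi$ and the data. In the setting of Corollary~\ref{cor:range}, this information is controlled by the Hilbert--Schmidt size of the nonlinearity, however much the data reveal about $u$. This is why one bound covers all discretizations, numbers of observations, and noise levels.

The results have limitations. As in \cite{BCMW}, we assume injectivity and exact solution of the RTO equation. The quantitative bounds are averages over the data, and the lower bound on the acceptance rate decays exponentially in $\cD$. They also require a linearization chosen independently of the data. Theorem~\ref{thm:prior} has no such restriction. Parts (a) and (b) of Theorem~\ref{thm:main} extend to a data-dependent choice among countably many linearizations that satisfy their hypotheses, since a countable union of null sets is null. We have not proved quantitative bounds for linearization at the posterior mode, and this is a natural next question.

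\end{document}
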